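# Running Every Threshold at Once: Optimal Offline Tuning for the Improving Multi-Armed Bandits Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the improving multi-armed bandits problem, a budget of $T$ pulls is divided among $k$ options whose payoffs grow, with diminishing returns, as they are pursued. Blum, Garicano, Ravichandran and Sharma introduced a family of algorithms $\mathit{PTRR}_\alpha$ for this problem. They showed that $O(\log kT)$ offline instances, each with all $kT$ rewards revealed, suffice to tune $\alpha$ to constant accuracy. We ask what it costs to run *every* member of the family at once. We show that on any instance, all of these runs together use only $O(T\log k)$ distinct pulls in expectation. From this we determine the cost of tuning to accuracy $\epsilon$ with confidence $1-\delta$. It is $\Theta((\log\log k+\log\frac1\delta)/\epsilon^2)$ instances, with no dependence on the horizon, and $\Theta(T\log k\log\frac1\delta/\epsilon^2)$ pulls. One learner attains both bounds. We also show that tuning is worth a factor $\Theta(\log k)$ in reward, and that tuning the scale of the threshold along with its exponent requires $\Theta(\log T)$ instances.

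## 1 Introduction

Many options reveal their worth only after effort has been invested in them. The *improving multi-armed bandits* (IMAB) model [HKR16, PNGK23] describes this situation by giving each arm an unknown, nondecreasing, concave reward curve. Its optimal randomized competitive ratio on long horizons is $\Theta(\sqrt k)$ [BR25, Li26].

To do better on typical inputs, [BGRS26] proposed Power-Thresholded Round Robin, $\mathit{PTRR}_\alpha$. This algorithm visits the arms in random order and leaves an arm once its reward falls below a power curve with exponent $\alpha$. The exponent is learned from past instances whose curves are known in full.

Consider what this requires when arms are hyperparameter settings and pulls are training epochs. Every past task must have had every setting trained to completion, which is $k$ times the work of solving that task online. The bound on the number of past tasks also grows with the horizon, so it worsens if we merely record the curves at a finer resolution. One might expect these costs to be inherent, since a small change in $\alpha$ can redirect the entire budget to a different arm.

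In this work, we ask how many distinct pulls the runs of $\mathit{PTRR}_\alpha$ make in total as $\alpha$ ranges over $(0,1]$. The answer is about $T\ln k$, so the whole continuum of algorithms costs as much as $\ln k$ of its members. The reason is the random order of the arms. It was introduced in [BR25] to improve the competitive ratio, and it turns out to make the family much easier to learn as well.

### 1.1 Our Contributions

1. In Section 3, we show that the reward of $\mathit{PTRR}_\alpha$ can be computed exactly, for all $\alpha$ at once, with at most $\frac{T}{T-k}\,TH_k$ expected pulls. Here $H_k$ is the $k$th harmonic number. The bound is asymptotically exact for long horizons.

2. In Section 4, we determine the number of instances and the number of pulls needed to tune $\alpha$, up to constant factors.

   | | Previous bound [BGRS26] | This work |
   |---|---|---|
   | Instances | $O\big((\log kT+\log\frac1\delta)/\epsilon^2\big)$ | $\Theta\big((\log\log k+\log\frac1\delta)/\epsilon^2\big)$ |
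   | Total pulls | $O\big(kT(\log kT+\log\frac1\delta)/\epsilon^2\big)$ | $\Theta\big(T\log k\,\log\frac1\delta/\epsilon^2\big)$ |

   The lower bounds hold for every learner. Finding sample complexity lower bounds was left open in [BGRS26].

3. In Section 5, we study what tuning achieves and where our bounds stop. An algorithm without offline data can come within a factor $O(\log k)$ of the best exponent, and no closer. If the scale of the threshold is also tuned, then $\Theta(\log T)$ instances are needed, even with two arms.

**Related Work.** The closest results are the sample complexity bound of [BGRS26] and the transfer framework of [SS25] on which it rests. Both count the pieces of the reward as a function of the parameter, whereas we bound its expected total variation. Li [Li26] showed that the worst-case ratios of [BGRS26] can be attained with no tuning. Section 5.1 shows that tuning can still help on a given distribution. Appendix A discusses further work and the origins of our tools.

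## 2 Preliminaries

**Definition 2.1.** An IMAB instance $I$ consists of $k\ge2$ nondecreasing concave functions $f_i:\{0,\dots,T\}\to[0,1]$ with $f_i(0)=0$, not all zero. The $t$th pull of arm $i$ yields $f_i(t)$. We write $f^*$ for a curve with the largest sum.

As in Theorem 3.5 of [BGRS26], we assume $T\ge 2k$, set $\tau=T-k$, and supply $m=\frac\tau T f^*(T)$ with the instance. Our upper bounds use only that $m>0$. The threshold is
$$c_\alpha(t)=m(t/\tau)^\alpha,\qquad \alpha\in(0,1].$$

**Definition 2.2** ($\mathit{PTRR}_\alpha$ [BGRS26])**.** The *quota* $s_i(\alpha)$ is the least $t\in[T]$ with $f_i(t)<c_\alpha(t)$, or $T$ if there is none. The algorithm draws a uniformly random order $\pi$ and pulls each arm in turn up to its quota. It stops when the budget or the arms run out.

For a quota vector $s$, arm $i$ therefore receives
$$x_i(s,\pi)=\min\Big\{s_i,\ \Big(T-\sum_{l\text{ before }i}s_l\Big)_+\Big\}\tag{1}$$
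pulls. Let $u_{I,\pi}(\alpha)\in[0,1]$ be the total reward divided by $T$. This is a step function of $\alpha$. For a distribution $\mathcal D$ over instances, let $U(\alpha)=\mathbb E_{I\sim\mathcal D,\pi}[u_{I,\pi}(\alpha)]$. Maximizing $U$ is equivalent to minimizing the average regret of [BGRS26].

**Definition 2.3** (Hyperparameter transfer)**.** A learner receives finitely many independent instances from $\mathcal D$, each with its value of $m$. It pulls their arms in any adaptive order, may reuse what it has observed, and outputs $\hat\alpha$. It is an *$(\epsilon,\delta)$-learner* if, for every $\mathcal D$,
$$\mathbb P\big[U(\hat\alpha)\ge\sup\nolimits_\alpha U(\alpha)-\epsilon\big]\ge1-\delta.$$

Throughout, $\epsilon,\delta\in(0,1/4]$. We write $\mathrm{TV}(X;A)$ for the total variation of $X$ on an interval $A$, and omit $A$ when it is the whole domain. The letter $C$ denotes a sufficiently large absolute constant.

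## 3 Running the Whole Family

Algorithm 1 simulates all exponents under one order. It stores the remaining budget $B$ and the reward $R$ as step functions of $\alpha$.

**Algorithm 1: Sweep$(I,\pi)$**

1. Set $B\equiv T$ and $R\equiv0$ on $(0,1]$.
2. For each arm $i$ in the order $\pi$, set $t\gets0$ and $G\gets\{\alpha:B(\alpha)>0\}$. While $G\ne\emptyset$:
   - Pull arm $i$ and set $t\gets t+1$.
   - On $G$, subtract $1$ from $B$ and add $f_i(t)$ to $R$.
   - Set $G\gets\{\alpha\in G: B(\alpha)>0,\ f_i(t)\ge c_\alpha(t)\}$.
3. Return $R/T$.

The output is $u_{I,\pi}$, and arm $i$ is pulled exactly $\max_\alpha x_i(s(\alpha),\pi)$ times. Each pull creates at most one breakpoint, so the number of operations is polynomial in the number of pulls.

**Theorem 3.1.** For every instance and a uniformly random order $\pi$:

1. Sweep makes at most $\frac T\tau\,TH_k\le2TH_k$ pulls in expectation.
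2. $\mathbb E_\pi[\mathrm{TV}(u_{I,\pi})]\le4H_k$.

*Proof Sketch.* Suppose that quotas only grow with $\alpha$. Fix the set of the first $j$ arms, and raise their quotas until they sum to $T$. Whichever of these arms comes last never receives more than its quota at that moment: earlier its own quota limits it, and later the other arms do. The last arm is uniform in the set, so it costs at most $T/j$ pulls on average. The reward changes only when one of these pulls enters or leaves the run. Appendix B gives the full proof, including the range $t>\tau$, where the threshold moves in the opposite direction. ∎

**Example 3.2.** Let $f_i(t)=(t/T)^{i/k}$ and $T>2^k$. At $\alpha=i/k$, arm $i$ is never dropped, and each arm of larger index is dropped after one pull. So Sweep pulls an arm at least $T-k$ times whenever its index is the smallest seen so far. In position $j$ this has probability $1/j$, and the expected cost is at least $(T-k)H_k$. Under the fixed order $k,k-1,\dots,1$, the cost is at least $(T-k)k$.

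## 4 The Cost of Learning $\alpha$

### 4.1 An Optimal Learner

Theorem 3.1 implies that empirical risk minimization, with one random order per instance, needs only $O((\log\log k+\log\frac1\delta)/\epsilon^2)$ instances (Lemma C.1). Sweeping all of them can waste a factor $\log\log k$ in pulls. Our learner instead sweeps a number of instances that depends on neither $k$ nor $T$, and then compares a short list of exponents.

Let $\lambda=\ln\frac1\delta$ and $L=1+4H_k$. Let $r^*\ge0$ be the least integer with $2^{r^*}\lambda\ge\ln L$. Every instance below is fresh and has its own random order.

**Algorithm 2: Sweep and Eliminate**

1. Sweep $n=\lceil C\lambda/\epsilon^2\rceil$ instances, obtaining $X_1,\dots,X_n$.
2. From left to right, cut $(0,1]$ into maximal intervals $A$ with $\frac1n\sum_l\mathrm{TV}(X_l;A)\le1$. From each interval, take a maximizer of $\sum_lX_l$ as a candidate.
3. For $r=1,\dots,r^*$, run all candidates on the same $\lceil Cr^5\lambda/\epsilon^2\rceil$ instances, and keep the better half, rounded up.
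4. Run all remaining candidates on the same $\lceil C(\ln L+\lambda)/\epsilon^2\rceil$ instances, and return the best.

**Theorem 4.1.** For all $k\ge2$ and $T\ge2k$, Algorithm 2 with parameters $(\epsilon/27,\delta/8)$ is an $(\epsilon,\delta)$-learner. It uses
$$O\Big(\frac{\log\log k+\log(1/\delta)}{\epsilon^2}\Big)\text{ instances}\qquad\text{and}\qquad O\Big(\frac{T\log k\,\log(1/\delta)}{\epsilon^2}\Big)\text{ expected pulls.}$$

*Proof Sketch.* Theorem 3.1 bounds the expected number of candidates by $L$. The first sample is too small to be accurate everywhere. However, it needs to be accurate only on the interval containing one fixed near-optimal exponent, where the variation is of constant order. Median elimination then finds a good candidate. Appendix C has the full proof. ∎

### 4.2 Matching Lower Bounds

**Theorem 4.2.** There are absolute constants $k_0$ and $\epsilon_0>0$ such that the following holds for all $k\ge k_0$, $T\ge2k$ and $\epsilon\le\epsilon_0$. Every $(\epsilon,\delta)$-learner

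1. uses $\Omega\big((\log\log k+\log\frac1\delta)/\epsilon^2\big)$ instances, even if it sees all curves in full;
2. makes $\Omega\big(T\log k\log\frac1\delta/\epsilon^2\big)$ expected pulls on some distribution, however many instances it has.

*Proof Sketch.* Most arms follow one low curve. At each of $J=\Theta(\log k)$ geometrically spaced depths, a hidden bit decides whether a few arms leave this curve and become good. Each depth has its own range of exponents, which performs well only when the bit is set. We balance the bit probabilities so that all ranges tie, and then increase one by $\Theta(\epsilon)$. Finding it takes $\Omega(\log J/\epsilon^2)$ instances. Moreover, reading a bit costs $\Omega(T)$ pulls, and these costs add over the depths. Appendix D has the full proof. ∎

The hard instances of [BR25, BGRS26] hide one good arm at one depth. In ours, an arm that survives under one exponent also survives under larger ones. Each level therefore has many more good arms than all earlier levels together, so that the earlier ones are rarely reached.

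## 5 The Value and the Limits of Tuning

### 5.1 What Offline Data Is Worth

An *untuned* algorithm is any online algorithm that knows $k$, $T$ and $m$ but has no offline data.

**Theorem 5.1.** Let $k\ge k_0$ and $T\ge2k$.

1. Some untuned algorithm earns, on every instance, an $\Omega(1/\log k)$ fraction of the expected reward of the best $\mathit{PTRR}_\alpha$ for that instance.
2. For every untuned algorithm, there is a distribution on which it earns $O(T/\log k)$ in expectation, while some $\mathit{PTRR}_\alpha$ earns at least $T/5$.

*Proof Sketch.* It suffices to guess how many arms the best exponent visits, up to a constant factor. There are $O(\log k)$ possibilities. The distributions behind Theorem 4.2 show that this guess cannot be avoided. See Appendix E.1. ∎

### 5.2 A Second Parameter Brings Back the Horizon

It is natural to tune $m$ as well, that is, to choose among all thresholds $\mu(t/T)^\alpha$ with $\mu>0$ and $\alpha\in(0,1]$.

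**Theorem 5.2.** For $k\ge2$, $T\ge Ck$ and $\epsilon\le\epsilon_0$, the number of instances needed to tune $(\mu,\alpha)$ is $\Theta\big((\log T+\log\frac1\delta)/\epsilon^2\big)$.

*Proof Sketch.* With two parameters, a threshold can touch a suitable concave curve from below at any chosen pull. It can therefore detect a tiny dip at any of $\Omega(T)$ locations. See Appendix E.2. ∎

## 6 Conclusion

Under a random order, the whole $\mathit{PTRR}$ family makes about as many pulls as $\ln k$ of its members. This leads to tight bounds on both costs of tuning it. Our bounds concern cumulative reward, while the $O(\log kT)$ bound of [BGRS26] covers arbitrary bounded losses. We have not optimized the constants, and $k_0$ is large. It remains open to determine the corresponding costs for the hybrid best-arm identification family of [BGRS26].

## References

- [BDD+21] M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm, E. Vitercik. How much data is sufficient to learn high-performing algorithms? STOC 2021.
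- [BGRS26] A. Blum, M. Garicano, K. Ravichandran, D. Sharma. Algorithm design and stronger guarantees for the improving multi-armed bandits problem. UAI 2026. arXiv:2511.10619.
- [BR25] A. Blum, K. Ravichandran. Nearly-tight approximation guarantees for the improving multi-armed bandits problem. ALT 2025.
- [BSV20] M.-F. Balcan, T. Sandholm, E. Vitercik. Refined bounds for algorithm configuration: the knife-edge of dual class approximability. ICML 2020.
- [EMM06] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
- [HKR16] H. Heidari, M. Kearns, A. Roth. Tight policy regret bounds for improving and decaying bandits. IJCAI 2016.
- [Li26] X. Li. Prior-free competitive ratios for improving bandits: scale, curvature and horizon are free, but not jointly under noise. arXiv:2609.17595.
- [LJD+18] L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, A. Talwalkar. Hyperband: a novel bandit-based approach to hyperparameter optimization. JMLR, 2018.
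- [LLS01] Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. JCSS, 2001.
- [LSZ93] M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. Information Processing Letters, 1993.
- [MT04] S. Mannor, J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. JMLR, 2004.
- [PNGK23] V. Patil, V. Nair, G. Ghalme, A. Khan. Mitigating disparity while maximizing reward: tight anytime guarantee for improving bandits. IJCAI 2023.
- [Sei93] R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*, 1993.
- [SS25] D. Sharma, A. S. Suggala. Offline-to-online hyperparameter transfer for stochastic bandits. AAAI 2025. arXiv:2501.02926.
- [Str19] M. Streeter. Bayes optimal early stopping policies for black-box optimization. arXiv:1902.08285.

## A Additional Related Work

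*Data-driven algorithm design.* The distinction between the number of tasks and the number of pulls per task is due to [SS25]. Their general method uses $\min\{k,Q\}T$ pulls per task, where $Q$ is the expected number of pieces of the loss. They leave optimal data collection open. Alternatives to counting pieces include counting oscillations [BDD+21] and approximating by simpler functions [BSV20]. Lemma C.1 is a routine bound in the same spirit, and the new ingredient is Theorem 3.1.

*Restarts and early stopping.* Logarithmic overheads for not knowing how deeply to explore appear in [LSZ93] and in Hyperband [LJD+18]. Streeter [Str19] derives optimal stopping policies from a prior over curves. The algorithm in Theorem 5.1 combines the idea of guessing the number of arms, as in Hyperband, with sampling arms and then committing, as in [Li26].

*Tools.* Conditioning on a prefix and randomizing its last element is backwards analysis [Sei93]. Step 3 of Algorithm 2 is median elimination [EMM06], stopped early to save instances. The change of measure in Appendix D is standard in pure exploration [MT04].

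## B Full Proof for Running the Whole Family

We first replace the continuous parameter by a path of unit steps.

**Lemma B.1.** There is a sequence of integer vectors $s^0=0,s^1,\dots,s^P\in[0,T]^k$, independent of $\pi$, that visits the values of $s(\alpha)$ in order of increasing $\alpha$ and has the following properties.

- Consecutive vectors differ by one in a single coordinate.
- Each coordinate is first nondecreasing and then nonincreasing.
- Each $\bar s^p_i:=\min\{s_i^p,\tau\}$ is nondecreasing in $p$.

*Proof.* The threshold $c_\alpha(t)$ is nonincreasing in $\alpha$ for $t\le\tau$, and increasing for $t>\tau$. Hence $s_i(\alpha)$ is nondecreasing until arm $i$ passes all tests up to $\tau$. From then on it is nonincreasing and exceeds $\tau$. In particular, $s(\alpha)$ changes finitely often. Start at $0$ and join its successive values by monotone unit steps. ∎

Let $D_i=\max_px_i(s^p,\pi)$, and let $\pi(j)$ be the arm in position $j$.

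**Lemma B.2.** $\mathbb E[D_{\pi(j)}]\le\frac T\tau\cdot\frac Tj$.

*Proof.* Since $\bar s^p\le s^p\le\frac T\tau\bar s^p$, formula (1) gives $x_i(s^p,\pi)\le\frac T\tau x_i(\bar s^p,\pi)$.

Condition on the unordered set $S$ of the first $j$ arms. The sum $\sum_{l\in S}\bar s_l^p$ starts at zero and grows by at most one per step. Let $p^*$ be the first index at which it equals $T$, or $P$ if there is none. Put $y=\bar s^{p^*}$. Then $y$ depends only on $S$, and $\sum_{l\in S}y_l\le T$.

Let $i=\pi(j)$. For $p\le p^*$, we have $x_i(\bar s^p,\pi)\le\bar s_i^p\le y_i$. For $p>p^*$,
$$x_i(\bar s^p,\pi)\le\Big(T-\sum_{l\in S\setminus\{i\}}y_l\Big)_+=y_i.$$
Thus $D_i\le\frac T\tau y_i$. Since $i$ is uniform in $S$, we have $\mathbb E[y_i\mid S]\le T/j$. ∎

*Proof of Theorem 3.1.* Sweep makes at most $\sum_iD_i$ pulls. Summing Lemma B.2 over $j$ proves part 1.

For part 2, consider a step that changes $s_i$ between $t-1$ and $t$, in either direction. If arm $i$ receives fewer than $t$ pulls when its quota is $t$, the two runs are identical. Otherwise $t\le D_i$. The run with the larger quota is then obtained from the other by inserting one pull and deleting at most one, so the total rewards differ by at most $1$.

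By Lemma B.1, each pair $(i,t)$ occurs in at most two steps. Therefore $\mathrm{TV}(u_{I,\pi})\le\frac2T\sum_iD_i$, which has expectation at most $4H_k$. ∎

## C Details for the Sample Complexity Analysis

We use the following observation twice. Suppose that step functions $X_1,\dots,X_n$ have average variation $\bar v$. Cutting the domain from left to right into maximal intervals of average variation at most $w$ produces at most $1+\bar v/w$ intervals. Indeed, each interval except the last, together with the jump that follows it, accounts for more than $w$.

**Lemma C.1.** Let $X$ be a random step function from an interval to $[0,1]$ with $\mathbb E[\mathrm{TV}(X)]\le v$. Let $\bar X$ be the average of $n$ independent copies. With probability at least $1-\delta$,
$$\sup_\alpha|\bar X(\alpha)-\mathbb EX(\alpha)|=O\left(\sqrt{\frac{\ln(e+v)+\ln(1/\delta)}n}\right).$$

*Proof.* Fix the sample and cut with $w=z^2$. Two points in the same interval satisfy
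$$\frac1n\sum_l(X_l(\alpha)-X_l(\alpha'))^2\le\frac1n\sum_l|X_l(\alpha)-X_l(\alpha')|\le z^2.$$
So the empirical $L_2$ covering number at radius $z$ is at most $1+\bar v/z^2$. Symmetrization, Dudley's entropy bound and Jensen's inequality bound the expected supremum by
$$O(n^{-1/2})\,\mathbb E\Big[1+\int_0^1\sqrt{\ln(1+\bar v/z^2)}\,dz\Big]=O\Big(\sqrt{\ln(e+v)/n}\Big).$$
McDiarmid's inequality completes the proof. ∎

**Lemma C.2** (Short list)**.** Step 2 of Algorithm 2 produces at most $L$ candidates in expectation. With probability at least $1-4\delta$, one of them has value at least $\sup U-21\epsilon$.

*Proof.* The first claim follows from the observation above and Theorem 3.1.

For the second, fix $\alpha^\circ$ with $U(\alpha^\circ)\ge\sup U-\epsilon$. Let $X=u_{I,\pi}$ for random $I$ and $\pi$. Let $A_\alpha$ be the closed interval between $\alpha$ and $\alpha^\circ$, and define
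$$Y(A)=\min\{\mathrm{TV}(X;A),1/\epsilon\},\qquad W=\{\alpha:\mathbb E[Y(A_\alpha)]\le4\}.$$
The set $W$ is a deterministic interval containing $\alpha^\circ$. Monotone convergence on each side of $\alpha^\circ$ gives $\mathbb E[Y(W)]\le8$.

*The interval of Step 2 that contains $\alpha^\circ$ lies in $W$.* Suppose there are points to the right of $W$, and let $Y^+$ be the infimum of $Y(A_\alpha)$ over them. This is a monotone limit, so $\mathbb E[Y^+]\ge4$ by bounded convergence. Since $0\le Y^+\le1/\epsilon$, a Chernoff bound shows that its sample average exceeds $2$, except with probability $e^{-n\epsilon/2}\le\delta$. In that case the interval contains no point to the right of $W$. The left side is symmetric.

*The sample is accurate on $W$.* Let $\tilde X=X\cdot\mathbf 1\{\mathrm{TV}(X;W)\le1/\epsilon\}$. Its expected variation on $W$ is at most $8$. By Lemma C.1, its sample average is within $\epsilon$ of its mean throughout $W$, except with probability $\delta$.

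By Markov's inequality, the indicator vanishes with probability at most $8\epsilon$. By Hoeffding's inequality, it vanishes on at most a $9\epsilon$ fraction of the sample, except with probability $\delta$. Both the mean and the sample average of $X-\tilde X$ then lie in $[0,9\epsilon]$. Hence $|\bar X-U|\le10\epsilon$ on $W$.

On these events, the candidate from the interval containing $\alpha^\circ$ has value at least $U(\alpha^\circ)-20\epsilon$. ∎

*Proof of Theorem 4.1.* We analyze Algorithm 2 with parameters $(\epsilon,\delta)$.

*Accuracy.* In round $r$, condition on the past. Call a candidate *inaccurate* if its estimate is off by more than $\epsilon/r^2$. By Hoeffding's inequality, this has probability at most $\delta2^{-r}$ for each candidate. Except with probability $3\delta2^{-r}$, the best candidate is accurate and fewer than half of the candidates are inaccurate. This step uses only Markov's inequality, so the candidates may share instances.

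Some retained candidate is then accurate. If the best candidate was removed, this retained candidate had at least as large an estimate. So the best value falls by at most $2\epsilon/r^2$. Over all rounds it falls by at most $4\epsilon$, except with probability $3\delta$.

In Step 4, each estimate is off by more than $\epsilon$ with conditional probability at most $\delta/L$. The expected number of candidates is at most $L$, so this step loses at most $2\epsilon$, except with probability $\delta$. Together with Lemma C.2, the total loss is at most $27\epsilon$ and the failure probability is at most $8\delta$.

*Instances.* We have $2^{r^*}\lambda\le\max\{\lambda,2\ln L\}$ and $\sum_{r\le r^*}r^5=O(2^{r^*})$. The total is therefore $O((\lambda+\ln L)/\epsilon^2)$.

*Pulls.* Step 1 costs at most $2nTH_k$ in expectation. Regard Step 4 as round $r^*+1$. The expected number of candidates entering round $r$ is at most $L2^{1-r}+1=O(L2^{-r})$, since $2^{r^*}\le2L$. Each run costs at most $T$ pulls. Steps 3 and 4 thus cost
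$$O\Big(\frac{TL}{\epsilon^2}\Big(\lambda\sum_{r\ge1}r^52^{-r}+2^{-r^*}(\ln L+\lambda)\Big)\Big)=O\Big(\frac{TL\lambda}{\epsilon^2}\Big).\qquad∎$$

## D Full Proofs for the Lower Bounds

### D.1 Planting a Good Parameter

For each $b\in\{0,1\}^J$, let $\mathcal D_b$ be a distribution over instances, with expected average reward $U_b(\theta)$ at parameter $\theta$. Let $\mathcal C_1,\dots,\mathcal C_J$ be disjoint sets of parameters. We call this system *$\gamma$-separated* if there are a number $a$ and parameters $\theta_j\in\mathcal C_j$ such that:

- **(S1)** $U_b(\theta)\le a$, unless $\theta\in\mathcal C_j$ for some $j$ with $b_j=1$.
- **(S2)** $U_b(\theta_j)\ge a+\gamma$ whenever $b_j=1$.
- **(S3)** For $\theta\in\mathcal C_j$ and $l\ne j$, flipping $b_l$ changes $U_b(\theta)$ by at most $\gamma/4$.

For $p\in[0,1]^J$, let $\mathcal D_p$ be the mixture in which each instance draws its own independent bits $b_j\sim\mathrm{Ber}(p_j)$. Let $U_p$ be its expected average reward. Below, $\gamma$ is an absolute constant.

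**Lemma D.1.** Consider a $\gamma$-separated system with $J\ge8$. Let $\epsilon\le\gamma^2/32$ and $\Delta=8\epsilon/\gamma$. There is $p\in[\gamma/2,1-\gamma/2]^J$ with the following property. Let $P_0$ and $P_j$ be the laws of the transcript of an $(\epsilon,\delta)$-learner under $\mathcal D_p$ and $\mathcal D_{p+\Delta e_j}$. For at least $J/2$ indices $j$,
$$\mathrm{KL}(P_j\|P_0)\ge\tfrac14\ln\tfrac J2,\qquad \mathrm{KL}(P_0\|P_j)\ge\tfrac14\ln\tfrac1\delta.\tag{2}$$
Consequently, the learner uses $\Omega((\log J+\log\frac1\delta)/\epsilon^2)$ instances.

*Proof.* Let $v_j(p)=\sup_{\theta\in\mathcal C_j}U_p(\theta)$. This function is convex and $1$-Lipschitz in each coordinate. It is at most $a$ on the face $p_j=0$, and at least $a+\gamma$ on the face $p_j=1$.

Put $v=a+\gamma/2$. By Brouwer's theorem, the map that sends each $p_j$ to $p_j+v-v_j(p)$, clipped to $[0,1]$, has a fixed point $p$. The bounds on the faces force $p$ to be interior, so $v_j(p)=v$ for all $j$. The Lipschitz property gives $p_j\in[\gamma/2,1-\gamma/2]$. Note also that $\Delta\le\gamma/4$.

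By convexity, $v_j(p+\Delta e_j)\ge v+\Delta\gamma/2$. By (S1) and (S3), parameters outside $\mathcal C_j$ have value at most $v+\Delta\gamma/4$ under $\mathcal D_{p+\Delta e_j}$. The gap is $2\epsilon$, so $P_j[\hat\theta\in\mathcal C_j]\ge1-\delta$.

Since the sets are disjoint, $P_0[\hat\theta\in\mathcal C_j]\le2/J$ for at least $J/2$ indices. For these indices, apply the inequality $\mathrm{KL}(P\|Q)\ge P(E)\ln\frac1{Q(E)}-\ln2$ to the event $\{\hat\theta\in\mathcal C_j\}$ and to its complement. Since $J\ge8$ and $\delta\le1/4$, this gives (2).

With $N$ instances, the transcript is a randomized function of $N$ bit vectors. Both divergences are therefore $O(N\Delta^2)$, which proves the last claim. ∎

### D.2 The Hard Family

All of our instances will have $f^*(T)=1$, so we set $m=\tau/T$. Then $c_\alpha\le1$ on $[0,T]$. Put
$$\rho=2^{14},\qquad d_j=\rho^j\lceil\tau/k\rceil,\qquad q_j=68d_j/T,\qquad \phi(t)=mk^{-1/4}\sqrt{t/\tau}.$$
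Let $J$ be the largest integer with $16d_{J+1}\le\tau/\sqrt k$. Since $\tau\ge k$, we have $J=\Theta(\log k)$. For $k\ge k_0$, we have $J\ge8$, $q_j\le1/2$ for $j\le J$, and $\phi(T)\le k^{-1/4}\le0.01$.

For $j\le J+1$, the curve $g_j$ follows $\phi$ to depth $d_j$ and then continues along the tangent, capped at $1$:
$$g_j(t)=\begin{cases}\phi(t),&t\le d_j,\\ \min\{1,\ \tfrac12\phi(d_j)(1+t/d_j)\},&t>d_j.\end{cases}$$
These curves are concave and nondecreasing, and $g_1\ge\dots\ge g_{J+1}\ge\phi$. The tangent has slope $mk^{-1/4}/(2\sqrt{d_j\tau})\ge2/T$. Hence
$$g_j(t)\ge\min\{1,2t/T\}.\tag{3}$$

For $\alpha>1/2$, we have $\phi(t)\ge c_\alpha(t)$ exactly when $t\le\tau k^{-1/(4\alpha-2)}$. Since $16d_j\in[\tau/k,\tau/\sqrt k]$, some $\alpha_j\in[3/4,1]$ places this crossing at $16d_j$.

The curve $g_j$ passes every test at $\alpha_j$. This is clear up to $d_j$. For $y=t/d_j\ge1$,
$$c_{\alpha_j}(t)=4\phi(d_j)(y/16)^{\alpha_j}\le\tfrac12\phi(d_j)y^{\alpha_j}\le\tfrac12\phi(d_j)(1+y).$$

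**The distribution $\mathcal D_b$.** Arm $k$, the *anchor*, has curve $g_{J+1}$. This ensures $f^*(T)=1$. For $i<k$ and $j\le J$, draw independent variables $\xi_{ij}\sim\mathrm{Ber}(q_j)$. We say that arm $i$ has a *$j$-mark* if $\xi_{ij}=1$. Arm $i$ receives the curve $g_j$ for the least $j$ with $b_j\xi_{ij}=1$, or $\phi$ if there is none.

Let $\sigma(\alpha)$ be the quota of $\phi$, and define
$$\mathcal C_j=\{\alpha:d_j<\sigma(\alpha)\le d_{j+1}\},\qquad j\in[J].$$
We have $\alpha_j\in\mathcal C_j$, because $\sigma(\alpha_j)=16d_j+1$.

**Lemma D.2.** This system is $\gamma$-separated with $a=0.02$ and $\gamma=0.18$.

*Proof.* If $\sigma(\alpha)>d_j$, every quota exceeds $d_j$. The run then visits only arms among the first $n_j=\lceil T/d_j\rceil$, and $n_j\le2T/d_j\le4k/\rho$.

For $j\le J+1$, let $E_j$ be the event that the first $n_j$ arms include the anchor or an arm with an $l$-mark for some $l<j$. This event does not depend on $b$, and
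$$\mathbb P[E_j]\le\frac{n_j}k+n_j\sum_{l<j}q_l\le\frac4\rho+\frac{136}{\rho-1}<0.01.$$

*(S1).* If $\sigma(\alpha)\le d_1$, the run sees only values of $\phi$. The same holds outside $E_j$ if $\alpha\in\mathcal C_j$ and $b_j=0$. It also holds outside $E_{J+1}$ if $\sigma(\alpha)>d_{J+1}$. In each case, $U_b(\alpha)\le0.01+\phi(T)\le0.02$.

*(S2).* At $\alpha_j$, the curves $g_1,\dots,g_j$ have quota $T$. All other curves have quota $16d_j+1\le17d_j$. Let $n'=\lceil T/(34d_j)\rceil\le n_j$. One of the first $n'$ arms has a $j$-mark with probability at least
$$1-\mathbb P[E_j]-(1-q_j)^{n'}\ge0.99-e^{-2}>0.8.$$
If $b_j=1$, the run then reaches one of $g_1,\dots,g_j$ after at most $17d_j(n'-1)\le T/2$ pulls, and stays there. By (3), it earns at least $T/4$. So $U_b(\alpha_j)\ge0.2$.

*(S3).* Let $\alpha\in\mathcal C_j$, and fix the marks and the order. Flipping $b_l$ with $l>j$ affects only arms that agree with $\phi$ through depth $d_{j+1}$ under both values of the bit. These arms are dropped by that depth, so the run is unchanged. Flipping $b_l$ with $l<j$ leaves the run unchanged outside $E_j$. So the value changes by at most $0.01\le\gamma/4$. ∎

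### D.3 Proof of Theorem 4.2

Part 1 follows from Lemmas D.1 and D.2.

For part 2, a *$j$-probe* is pull number $d_j+1$ of a non-anchor arm that has so far agreed with $\phi$. It reveals exactly $b_j\xi_{ij}$. The outcome of any pull that is not a probe is determined by the history.

Let $M_j$ count the $j$-probes over all instances. An arm with a $j$-probe has received the pulls numbered in $(d_j/2,d_j]$, and these ranges are disjoint for different $j$. Hence
$$\#\text{pulls}\ \ge\ \frac12\sum_jd_jM_j=\frac T{136}\sum_jq_jM_j.\tag{4}$$

The prior on the bits is a product, and each probe contributes a likelihood factor involving a single bit. So, given the history, an $l$-probe with $l\ne j$ has the same law under $P_0$ and $P_j$.

A $j$-probe has conditional law $\mathrm{Ber}(q_jw)$ under $P_0$ and $\mathrm{Ber}(q_jw')$ under $P_j$. Here $w$ and $w'$ are the posterior probabilities that the probed instance has $b_j=1$. The prior odds differ by a factor $\kappa=1+O(\Delta)$, with $\kappa\ge1$. Bayes' rule gives
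$$w'=\frac{\kappa w}{1-w+\kappa w}\in[w,\kappa w].$$
The divergence of one $j$-probe is therefore at most
$$\frac{(q_jw'-q_jw)^2}{q_jw'(1-q_jw')}\le2q_j(\kappa-1)^2=O(q_j\epsilon^2).$$

By the chain rule, $\mathrm{KL}(P_0\|P_j)=O(\epsilon^2q_j\mathbb E_0[M_j])$. Summing over $j$ and using (2) and (4),
$$\frac J8\ln\frac1\delta\ \le\ \sum_j\mathrm{KL}(P_0\|P_j)=O\Big(\frac{\epsilon^2}T\,\mathbb E_0[\#\text{pulls}]\Big).$$
Since $J=\Theta(\log k)$, part 2 follows. ∎

## E Proofs for Results in Section 5

### E.1 Proof of Theorem 5.1

**The algorithm.** Let $h=\lfloor T/8\rfloor$, so $T/16\le h<\tau$. The *index* of an arm is the infimum of those $\alpha\in(0,1]$ for which it has passed every test so far, or $\infty$ if there are none.

Choose $n$ uniformly among the powers of two in $[1,k]$, and draw a uniformly random set $S$ of $n$ arms. For up to $\lfloor T/2\rfloor$ steps, pull an arm of least index among the arms of $S$ with fewer than $h$ pulls. Then play the arm with the largest observed reward until the end.

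*Proof of part 1.* Fix the instance and $\alpha$. Put
$$w_i=\min\{s_i(\alpha),h\},\qquad \Lambda=\sum_iw_i,\qquad G_y=\{i:f_i(w_i)>y\}.$$
By concavity, $f_i(s_i(\alpha))\le16f_i(w_i)$. Let $n$ be the largest power of two not exceeding $k\min\{1,T/(8\Lambda)\}$. This quantity is at least $1$, since $\Lambda\le kT/8$.

We first bound the reward of $\mathit{PTRR}_\alpha$. Generate its order from independent uniform arrival times in $[0,1]$, and condition on arm $i$ arriving at time $z$. Let $Z$ be the total weight $w$ of $i$ and its predecessors. If $i$ is visited, then $Z\le9T/8$. Moreover,
$$\mathbb E[e^{-Z/T}\mid z]\le\prod_l\big(1-z(1-e^{-w_l/T})\big)\le e^{-z\Lambda/(2T)}.$$
Markov's inequality and integration over $z$ show that $i$ is visited with probability at most $\min\{1,7T/\Lambda\}=O(n/k)$. The average reward of a run is at most its largest reward, so
$$\mathbb E_\pi[u_{I,\pi}(\alpha)]=O\Big(\int_0^1\min\{1,|G_y|n/k\}\,dy\Big).\tag{5}$$

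Now suppose that our algorithm chooses this $n$, which has probability $\Omega(1/\log k)$. An arm with fewer than $w_i$ pulls has index at most $\alpha$. An arm with at least $w_i$ but fewer than $h$ pulls has failed a test at $\alpha$, and so has index greater than $\alpha$. Thus, if $\sum_{i\in S}w_i\le T/2$, every $i\in S$ receives at least $w_i$ pulls. The algorithm then earns at least $\frac T2\max_{i\in S}f_i(w_i)$.

Fix $G'\subseteq G_y$ of size $\min\{|G_y|,\lceil k/(4n)\rceil\}$, and condition on $i\in S$ for some $i\in G'$. Each other arm lies in $S$ with probability at most $n/k$. So $S$ contains another member of $G'$ with probability at most $1/4$. The other arms of $S$ have expected weight at most $T/8$, and their weight exceeds $3T/8$ with probability at most $1/3$. Summing over the disjoint events $S\cap G'=\{i\}$,
$$\mathbb P\Big[S\cap G_y\ne\emptyset,\ \sum_{i\in S}w_i\le\frac T2\Big]\ge\frac5{12}\cdot\frac{|G'|n}k\ge\frac5{48}\min\{1,|G_y|n/k\}.$$
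Integrating over $y$ and comparing with (5) proves part 1. ∎

*Proof of part 2.* Use $\mathcal D_{e_j}$ from Appendix D.2, with the arm labels shuffled. By (S2), $\mathit{PTRR}_{\alpha_j}$ earns at least $T/5$.

Fix the coins of the untuned algorithm. Consider a reference run with $m=\tau/T$ in which every arm answers according to $\phi$. Let $M_j$ be the number of arms pulled more than $d_j$ times. As in (4), $\sum_{j\le J}q_jM_j\le136$. By the maximality of $J$, $M_{J+1}\le T/d_{J+1}=O(\sqrt k)$.

The true run differs from the reference run with probability at most $q_jM_j+M_{J+1}/k$. When they agree, its average reward is at most $k^{-1/4}$. Averaging over the coins and over $j$, we find an index $j$ for which the expected average reward is at most $136/J+O(k^{-1/4})=O(1/\log k)$. ∎

### E.2 Proof of Theorem 5.2

**Upper bound.** Each test is a half-plane condition on $(\ln\mu,\alpha)$. So $N$ ordered instances admit $O((NkT)^2)$ joint behaviors, and the pseudo-dimension is $O(\log kT)=O(\log T)$. A $[0,1]$-valued class of pseudo-dimension $d$ has uniform convergence with $O((d+\log\frac1\delta)/\epsilon^2)$ samples [LLS01].

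**Lower bound.** Let $\psi(x)=(1+\sqrt x)/2$ and $t^\circ=\lfloor T/4\rfloor$. Let $t_1,\dots,t_J$ be the even integers in $[2,T/8]$. The distribution $\mathcal D_b$ is a point mass on the instance with
$$f_1(t)=\psi(t/T),\qquad f_2(t)=f_1(\min\{t,t^\circ\})-\eta\sum_jb_j\mathbf 1\{t=t_j\}\qquad(t\ge1)$$
and all other arms zero. Since $f_1$ is strictly increasing and strictly concave, $f_2$ is nondecreasing and concave for small $\eta>0$.

Let $\mathcal C_j$ consist of the thresholds $c$ with $c\le f_1$ on $\{1,\dots,t^\circ\}$ and $c(t_j)>f_1(t_j)-\eta$. As functions of $\ln t$, $\ln c$ is affine, while $\ln f_1$ is strictly convex with slope in $(0,1/2)$.

For small $\eta$, the sets $\mathcal C_j$ are disjoint. Indeed, a threshold within $\eta$ of $f_1$ at both $t_j$ and $t_l$ would exceed $f_1$ at an integer between them. Let $\theta_j\in\mathcal C_j$ be the tangent to $\ln f_1$ at $\ln t_j$. It never drops arm 1.

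By disjointness, a threshold in $\mathcal C_j$ is at most $f_1(t_l)-\eta$ at each $t_l$ with $l\ne j$. Flipping $b_l$ therefore changes no decision, and changes the average reward by at most $\eta$. This gives (S3).

Let $\Psi(x)=\int_0^x\psi=x/2+x^{3/2}/3$. We compute average rewards up to an error $O(k/T+\eta)$, which covers rounding, the dips and the zero arms. If arm 1 precedes arm 2, the reward is at most $\Psi(1)$, and every $\theta_j$ attains this. If arm 2 precedes arm 1, there are three cases.

- The threshold lies in $\mathcal C_j$ and $b_j=1$. At $\theta_j$, arm 2 is dropped at $t_j\le T/8$, and the reward is at least $\Psi(1/8)+\Psi(7/8)>0.787$.
- The threshold exceeds $f_1$ somewhere in $\{1,\dots,t^\circ\}$. Both arms are dropped by depth $t^\circ$, and the reward is at most $2\Psi(1/4)=1/3$.
- Otherwise, arm 2 receives a fraction $x\ge1/4$ of the pulls. The reward is at most $\Psi(1/4)+\frac34(x-\frac14)+\Psi(1-x)$. This is convex in $x$, and is below $0.759$ at both $x=1/4$ and $x=1$.

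The two orders are equally likely. Hence (S1) and (S2) hold with $\gamma=0.01$ when $T\ge Ck$ and $\eta$ is small. Lemma D.1, with $J=\Theta(T)$, completes the proof. ∎
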